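# Expected Welfare Maximization without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that should be fair to $n$ users in every episode must maximize the expectation of a nonlinear welfare function of its vector of returns. Known planners with guarantees for this objective take time exponential in $n$ or in the horizon. We show that both dependences disappear when each action affects the environment for a bounded number $L$ of steps. Everything the agent does not control may be an arbitrary process, with exponentially many states and unbounded memory, given only by a simulator.

For divisible actions and a fixed action set, we give a polynomial-time approximation scheme for every generalized $p$-mean with $p\le 1$, including Nash and egalitarian welfare. With an unbounded action set, the scheme is quasi-polynomial for Nash welfare, and polynomial for proportional fairness when $L=1$. For indivisible actions and Nash welfare with smoothing parameter $\lambda\ge L$, the best polynomial-time approximation ratio is $1+\Theta(L/\lambda)$ unless $\mathrm{NP}=\mathrm{RP}$. The algorithm samples exactly from the solution of a differential equation on the tree of all histories, without ever storing that solution.

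## 1 Introduction

Imagine a city that lets an automated dispatcher run its shuttle service for a year. There are a thousand neighborhoods, and each should end the year well served. The shuttles return to the depot every night, so no routing decision has lasting physical effects. Yet the days cannot be planned separately. A flood in March may leave some neighborhoods far behind, and a forecast of autumn roadworks may mean that others should be served early. The right decision today depends on a thousand running totals, and on how the dispatcher will respond to news that has not yet arrived.

Fan, Peng, Tian and Fain [9] model such tasks as expected welfare maximization in a multi-objective Markov decision process (MOMDP). They prove that maximizing expected Nash social welfare is APX-hard, and they propose a variant of Q-learning that carries no guarantee on the welfare attained. They ask which approximation factors are achievable, and whether a curse of dimensionality in the number of users is inherent. Peng, Tian and Fain [14] later obtained a guarantee by dynamic programming over the running totals, in time exponential in $n$.

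Three things could make the problem hard. Rewards may be indivisible. An action may commit the agent for a long time. Finally, the agent must adapt a high-dimensional allocation to an uncertain future. The third difficulty separates expected welfare from the welfare of expected returns, and it is the reason for the exponentially large dynamic program. We show that at any fixed accuracy it can be overcome in polynomial time. For Nash welfare we also determine, up to a constant factor, the loss caused by the other two.

### 1.1 Contributions and Outline

Sections 2 to 4 cover earlier work and the model. An episode has $T$ steps, grouped into rounds of $L$ steps. Each step offers $A$ actions, and an action affects rewards only within its own round.

1. Section 5 begins with a lower bound. Nash welfare with smoothing $\lambda\ge L$ is NP-hard to approximate within $1+\Omega(L/\lambda)$ (Theorem 1).
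2. Our main result is Theorem 2. For fixed $A$, $L$ and $\varepsilon$, the algorithm *Welfare Flow* is $(1-\varepsilon)$-optimal for the divisible problem, for every $p\in[-\infty,1]$. Its running time is polynomial in $n$ and $T$ and does not depend on the number of states. For Nash welfare and proportional fairness, the theorem also allows large $A$.
3. Theorem 3 transfers these guarantees to indivisible actions and matches Theorem 1.
4. Section 6 removes the rounds for an agent that navigates a fixed map while rewards evolve arbitrarily (Theorem 4).

## 2 Related Work

Much of fair reinforcement learning maximizes the welfare of the expected return [1, 16], which is a convex program in the tabular case. For expected welfare, the planner of [14] achieves additive error in time polynomial in the number of states and exponential in $n$. Sparse sampling [13] avoids enumerating states but is exponential in the horizon. Rohwedder and Zenklusen [15] give a quasi-polynomial-time logarithmic approximation for submodular objectives in tabular MDPs. Prophet inequalities for fair objectives [8, 11] compare with a clairvoyant, whereas we compare with the best online policy.

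Our environments have exogenous inputs in the sense of Sinclair et al. [17]. The closest algorithms are those of Cetin, Chen and Goldberg [4] and Zhang and Jaillet [19]. They run $\mathrm{poly}(1/\varepsilon)$ gradient steps on the tree of histories and evaluate recursively only the coordinates that are needed. We take the idea of recursive evaluation from them. They obtain additive error $\varepsilon T$, for column-sparse packing programs and for costs that couple consecutive decisions, respectively.

Our results go beyond these in two respects. First, the error is multiplicative, and any decision may affect any number of users. An error of $\varepsilon T$ says little when each step serves one user, since welfare is then at most $T/n$. Second, for egalitarian welfare and for large action sets our dynamics run for logarithmic time. Plain recursive evaluation would then take superpolynomial time, and we replace it by an exact sampler of polynomial cost.

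Several ingredients are borrowed. Multiplicative updates for logarithmic objectives go back to Cover [6] and to proportional response in markets (see [3]). Learning separately at each decision point follows counterfactual regret minimization [20]. Our treatment of general $p$ is a form of continuous greedy [18]. The sampler uses Poisson rejection [2] and Bernoulli races [7]. Kapralov et al. [12] simulate a matching algorithm of logarithmic depth by discarding most samples at cheap early levels, and our cost analysis rests on the same principle.

## 3 Preliminaries

**MOMDPs with rounds.** There are $n\ge2$ users and a set $\mathcal A$ of $A\ge2$ actions. An episode consists of $B$ rounds of $L$ steps, so $T=BL$. A *scenario* $\omega=(x_1,\dots,x_T)$ is drawn from a finitely supported distribution $P$ that the agent cannot influence. At step $t$ the agent observes $x_t$ and then acts. If it plays the sequence $\mathbf a\in\mathcal A^L$ in round $b$, it earns $R_b(\omega,\mathbf a)\in\mathbb R^n_{\ge0}$. The *return* $G$ is the sum of these vectors. Any discounting is included in $R_b$.

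This describes an MOMDP whose state has an exogenous part $x$ and a controlled part, where the controlled part is driven by $x$ and the actions and is reset every $L$ steps. The case $L=1$ covers all MOMDPs whose transitions do not depend on the action. It includes online fair division with arbitrarily correlated arrivals, as well as the hardness reduction and both examples in [9].

**Access.** Given a prefix $x_1,\dots,x_t$, a simulator draws $\omega$ from $P$ conditioned on that prefix. We count simulator calls, reward evaluations, real arithmetic and draws of uniform random numbers at unit cost.

**Plans.** A *decision point* $I$ consists of a prefix $x_1,\dots,x_t$ of positive probability and the actions already taken in the current round. We write $P(I)$ for the probability of the prefix. A *plan* $\pi$ assigns a distribution $\pi(\cdot\mid I)$ to each decision point. Let $\pi_b(\mathbf a\mid\omega)$ be the product of the $L$ probabilities with which $\pi$ plays $\mathbf a$ in round $b$ of scenario $\omega$. The *fractional return* of $\pi$ is
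$$G^\pi(\omega)=\sum_b\sum_{\mathbf a}\pi_b(\mathbf a\mid\omega)R_b(\omega,\mathbf a).$$
Let $U(\omega)=\sum_b\bar R_b(\omega)$ be the fractional return of the uniform plan, where $\bar R_b$ is the average of $R_b$ over $\mathbf a$. We assume $U_i(\omega)>0$ for all $i$ and $\omega$.

## 4 Problem Formulation

### 4.1 Welfare Functions

For $p\le1$, the generalized mean is $W_p(v)=(\frac1n\sum_iv_i^p)^{1/p}$. Its limits are Nash welfare $W_0(v)=\prod_iv_i^{1/n}$ and egalitarian welfare $W_{-\infty}(v)=\min_iv_i$. The function $\ln W_0$ is the proportional fairness objective.

Each $W_p$ is monotone, concave and homogeneous of degree one. Hence, for finite $p$, $v>0$ and $v'\ge0$,
$$\nabla_iW_p(v)=\frac1n\Big(\frac{W_p(v)}{v_i}\Big)^{1-p},\qquad \langle\nabla W_p(v),v\rangle=W_p(v),\qquad\langle\nabla W_p(v),v'\rangle\ge W_p(v').\tag{1}$$

### 4.2 Expected Welfare

In the **divisible problem**, the agent may split its resource, such as bandwidth or a large fleet, among actions. The benchmark is
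$$\mathrm{OPT}_p=\max_\pi\ \mathbb E_\omega\,W_p(G^\pi(\omega)).$$
We assume known numbers $w>0$ and $\kappa\ge1$ with $w\le W_p(U(\omega))\le\kappa w$ for all $\omega$. This prevents a scenario too rare to be sampled from carrying all the welfare.

In the **indivisible problem**, the agent takes one action per step and $R_b\in[0,L]^n$. The benchmark is
$$\mathrm{OPT}_{p,\lambda}=\max\ \mathbb E\,W_p(G+\lambda\mathbf 1),$$
where the maximum is over all history-dependent randomized policies. Here $\lambda>0$ is a smoothing parameter, as used in [9, 14]. If we add $\lambda\mathbf 1/B$ to every $R_b$, the assumptions above hold with $w=\lambda$ and $\kappa=1+T/\lambda$. Some optimal policy is deterministic. Its actions are functions of the observed prefix, so it is a plan. Thus $\mathrm{OPT}_p\ge\mathrm{OPT}_{p,\lambda}$ for the shifted rewards.

*Example (lasting uncertainty).* There are two users. A coin selects one of them to receive all rewards in the first half of the episode. In the second half the agent chooses whom to serve. Serving the other user gives Nash welfare $T/2$, and serving the same user again gives $0$. Both policies have the same expected return. So neither divisibility nor a long horizon reduces our objective to the welfare of expected returns.

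## 5 Optimizing Welfare

We first identify a loss that no efficient algorithm avoids. The reduction amplifies a gap with a Hadamard matrix, following Charikar, Newman and Nikolov [5].

**Lemma 1** (Guruswami [10]). *There is $c_0>0$ for which the following is NP-hard. Given a family of four-element sets, distinguish the case that some $\pm1$ coloring of the elements sums to zero on every set from the case that every coloring has nonzero sum on at least a $c_0$ fraction of the sets.*

**Theorem 1.** *There is $c>0$ such that, for all integers $\lambda\ge L\ge1$, approximating $\mathrm{OPT}_{0,\lambda}$ within a factor $1+cL/\lambda$ is NP-hard. This holds even with two actions and a single scenario.*

*Proof.* Let $k$ be the largest power of two with $k\le\lambda/L$, and let $M$ be a $k\times k$ Hadamard matrix. Create a round $(j,v)$ for each $j\in[k]$ and each element $v$. Its first action selects a color $\chi_j(v)=\pm1$. Create two users $(g,e,\pm)$ for each $g\in[k]$ and each set $e$. If $v\in e$, round $(j,v)$ pays these users $L(1\pm M_{gj}\chi_j(v))/2$. Otherwise it pays them nothing.

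Write $\chi_j(e)=\sum_{v\in e}\chi_j(v)$ and $d_{g,e}=\sum_jM_{gj}\chi_j(e)$, and let $\mu=2kL+\lambda\le3\lambda$. The smoothed returns are $\mu\pm Ld_{g,e}/2$. In the first case of Lemma 1 we can make every $d_{g,e}$ zero, and the welfare is $\mu$.

In the second case, orthogonality gives $\frac1k\sum_gd_{g,e}^2=\sum_j\chi_j(e)^2$. The average of $d_{g,e}^2$ is therefore at least $4c_0k$, and
$$\ln\frac{W_0}{\mu}=\frac12\operatorname{avg}_{g,e}\ln\Big(1-\frac{L^2d_{g,e}^2}{4\mu^2}\Big)\le-\frac{c_0kL^2}{2\mu^2}\le-\frac{c_0L}{36\lambda}.$$
Any $c<c_0/36$ proves the theorem. ∎

Our algorithm uses fresh randomness in each round, so the rounds are independent given $\omega$. Let $\bar G(\omega)=\mathbb E[G\mid\omega]$ be its fractional return. A divisible resource realizes $\bar G$ by being split into small units that run the algorithm independently.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Welfare Flow has the following guarantees, where time means expected time per episode.*

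**(a)** *For every $p\in[-\infty,1]$, it achieves $\mathbb E\,W_p(\bar G)\ge(1-\varepsilon)\mathrm{OPT}_p$ in time*
$$\exp\big(\min\{1+|p|,\ln n\}\cdot\mathrm{poly}(A^L/\varepsilon)\big)\cdot\mathrm{poly}(n,T,\kappa).$$

**(b)** *For $p=0$, it achieves the same in time $\exp\big(O(L^4\varepsilon^{-2}\ln^2A)\big)\cdot\mathrm{poly}(n,T,\kappa)$.*

**(c)** *For $L=1$, in time $A^{O(1/\varepsilon^2)}\mathrm{poly}(n,T)$ it achieves*
$$\mathbb E\Big[\frac1n\sum_i\frac{G_i^\pi}{\bar G_i}\Big]\le1+\varepsilon\quad\text{for every plan }\pi.$$
*Consequently $\mathbb E\ln W_0(\bar G)\ge\max_\pi\mathbb E\ln W_0(G^\pi)-\varepsilon$. This part needs no bound on $\kappa$ or on the rewards.*

Section 5.1 defines the algorithm, Section 5.2 proves the welfare guarantees, and Section 5.3 proves the time bounds.

### 5.1 Welfare Flow

**Balancing the rewards.** Set $\delta=\varepsilon/10$ and $\rho=1+A^L/\delta$. Replace $R_b$ by $R_b+\delta(\bar R_b+U/B)$. This adds $2\delta U$ to every fractional return. It cannot lower the benchmark, and it leaves $\kappa$ unchanged.

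Playing each round uniformly with probability $2\delta/(1+2\delta)$ realizes the modified fractional return, divided by $1+2\delta$, under the original rewards. So at the price of that factor we work with the modified rewards. From now on $R$, $\bar R$, $U$, $w$ and $\mathrm{OPT}_p$ refer to them. They satisfy, coordinatewise,
$$R_b(\omega,\mathbf a)\le\rho R_b(\omega,\mathbf a'),\qquad \frac{U}{\rho B}\le R_b\le\rho U,\qquad\frac U\rho\le G^\pi\le\rho U.\tag{2}$$

**Prices and scores.** A *price system* $y$ assigns a vector $y(\omega)\in\mathbb R^n_{>0}$ to each complete scenario. Fix a plan $\pi$, prices $y$, and a decision point $I$ in round $b$. Define
$$Q(I,a)=\mathbb E\big[\langle y(\omega),R_b(\omega,\mathbf a)\rangle\mid I,a\big],\qquad V(I)=\sum_a\pi(a\mid I)Q(I,a).$$
In this expectation $\omega$ is conditioned on the prefix of $I$. The sequence $\mathbf a$ begins with the actions in $I$, continues with $a$, and is completed by $\pi$. By (2), $Q(I,a)\le\rho V(I)$. Also
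$$\mathbb E\langle y,G^\pi\rangle=\sum_{I\text{ first in its round}}P(I)V(I).\tag{3}$$
For a parameter $C$, the *score* of an action is
$$h(I,a)=\frac{Q(I,a)}{Q(I,a)+C\,V(I)}\in(0,1).$$

**The flow.** We define plans $\pi_\tau$ for a training time $\tau\in[0,KH)$, divided into $K$ phases of length $H=CL\ln A/\delta$. Each phase starts from the uniform plan and follows
$$\frac{d}{d\tau}\ln\pi_\tau(a\mid I)=h_\tau(I,a)-\sum_{a'}\pi_\tau(a'\mid I)\,h_\tau(I,a').\tag{4}$$
The scores $h_\tau$ are computed from $\pi_\tau$ and from prices $y_\tau$. Write $G_\tau=G^{\pi_\tau}$, and define the accumulated return
$$S_\tau=\frac{\delta KH}{\rho}\,U+\int_0^\tau G_\sigma\,d\sigma.$$
The three parts of Theorem 2 use the following settings.

| Part | Price $y_{\tau,i}$ | $C$ | $K$ |
|---|---|---|---|
| (a) | $\nabla_iW_p(S_\tau)$ | $2+2\ln\rho+36L/\delta$ | $\lceil(1+\lvert p\rvert)\rho^2/\delta^2\rceil$ |
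| (b) | $W_0(G_\tau)/(nG_{\tau,i})$ | $2+2\ln\rho+36L/\delta$ | $1$ |
| (c) | $1/(nG_{\tau,i})$ | $16/\delta$ | $1$ |

In (a), if $p<p_0:=-\ln n/\delta$, we run the algorithm with $p_0$ in place of $p$. Since $W_p\le W_{p_0}\le e^\delta W_p$, this loses a factor of at most $e^\delta$ in welfare and in $\kappa$. So we assume $p\ge p_0$.

Within a phase, $(\pi_\tau,S_\tau)$ solves a smooth finite-dimensional differential equation. The right side of (4) lies in $[-1,1]$, so probabilities stay positive and the solution exists throughout the phase.

The plan $\pi_\tau$ is far too large to store. Section 5.3 gives a procedure $\mathsf{Action}(I,\tau)$ that samples exactly from $\pi_\tau(\cdot\mid I)$.

> **Algorithm 1: Welfare Flow**
>
> For each round, independently:
> 1. With probability $2\delta/(1+2\delta)$, play uniformly random actions throughout the round.
> 2. Otherwise, draw $\tau$ uniformly from $[0,KH)$. At each decision point $I$ reached in the round, play $\mathsf{Action}(I,\tau)$.

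Let $\tilde G$ be the average of $G_\tau$ over $[0,KH)$. Then $\bar G=\tilde G/(1+2\delta)$.

### 5.2 Convergence

Fix a phase. Write $\operatorname{avg}$ for the average over $\tau$ in that phase, and $\operatorname{gm}f=\exp(\operatorname{avg}\ln f)$ for the geometric mean.

The subtracted term in (4) is at most $1/C$, because $h\le Q/(CV)$. Moreover, $\ln\pi_\tau(a\mid I)$ starts at $-\ln A$ and never exceeds $0$. Integrating (4) gives
$$\operatorname{avg}\,C\,h_\tau(I,a)\le1+\delta/L\quad\text{for all }I,a.\tag{5}$$
This bound does not involve the probability of $I$ or the scale of the rewards there. For that reason the training time need not grow with the number of histories.

**Lemma 2.** *In settings (a) and (b), let $\hat y_i(\omega)=\operatorname{gm}y_{\tau,i}(\omega)$. For every plan $\pi^*$,*
$$\mathbb E\langle\hat y,G^{\pi^*}\rangle\le e^{2\delta}\operatorname{avg}\mathbb E\langle y_\tau,G_\tau\rangle.$$

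*Proof.* Put $r=Q_\tau(I,a)/V_\tau(I)\le\rho$, so that $Ch=r/(1+r/C)$. If $r\le6$, then
$$Ch\ge r-r^2/C\ge1+\ln r-\delta/L.$$
If $r>6$, then $Ch\ge\min\{r,C\}/2\ge1+\ln r$, using $C\ge2+2\ln\rho$. In both cases $\ln r\le Ch-1+\delta/L$. Averaging and applying (5) gives
$$\operatorname{gm}Q_\tau(I,a)\le e^{2\delta/L}\operatorname{gm}V_\tau(I).\tag{6}$$

The geometric mean is superadditive, because
$$\frac{\operatorname{gm}f+\operatorname{gm}g}{\operatorname{gm}(f+g)}\le\operatorname{avg}\frac f{f+g}+\operatorname{avg}\frac g{f+g}=1.$$

Let $Q^*$ and $V^*$ be the values of $\pi^*$ at prices $\hat y$. We show by induction that $V^*(I)\le e^{2\delta m/L}\operatorname{gm}V_\tau(I)$ when $m$ steps remain in the round, counting the current one.

If $m=1$, then $Q_\tau(I,a)$ is a nonnegative combination of the prices $y_{\tau,i}(\omega)$. If $m>1$, it is a nonnegative combination of the values $V_\tau(I')$ at the next step. In both cases the coefficients do not depend on $\tau$, and $Q^*(I,a)$ is the same combination of the $\hat y_i(\omega)$ or the $V^*(I')$. Superadditivity and the induction hypothesis give
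$$Q^*(I,a)\le e^{2\delta(m-1)/L}\operatorname{gm}Q_\tau(I,a).$$
Together with (6), this completes the induction. The lemma now follows from (3) and $\operatorname{gm}\le\operatorname{avg}$. ∎

**Welfare in (a).** Let $\beta=\rho^2/(\delta KH)$. By the choice of $K$, we have $(1+|p|)\beta\le\delta/H\le1$. By (2),
$$r_{\tau,i}:=\frac d{d\tau}\ln S_{\tau,i}=\frac{G_{\tau,i}}{S_{\tau,i}}\in[0,\beta].$$
Let $s_{\tau,j}=S_{\tau,j}^p/\sum_kS_{\tau,k}^p$. Differentiating the gradient in (1) gives
$$\frac d{d\tau}\ln y_{\tau,i}=(1-p)\Big(\sum_js_{\tau,j}r_{\tau,j}-r_{\tau,i}\Big).\tag{7}$$
This has absolute value at most $\delta/H$. So in a phase beginning at $\tau_0$ we have $\hat y\ge e^{-\delta}\nabla W_p(S_{\tau_0})$. By (1), $\langle\hat y,G^{\pi^*}\rangle\ge e^{-\delta}W_p(G^{\pi^*})$. Lemma 2 then shows that $\operatorname{avg}\mathbb E\langle y_\tau,G_\tau\rangle\ge e^{-3\delta}\mathrm{OPT}_p$ in every phase.

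Since $\frac d{d\tau}W_p(S_\tau)=\langle y_\tau,G_\tau\rangle$, summing over the phases yields
$$\mathbb E\,W_p(S_{KH})\ge KH\,e^{-3\delta}\,\mathrm{OPT}_p.$$
Finally, $\tilde G\ge U/\rho$ implies $S_{KH}\le(1+\delta)KH\tilde G$. Hence $\mathbb E\,W_p(\tilde G)\ge e^{-4\delta}\mathrm{OPT}_p$. Including the losses from balancing and from truncating $p$, the overall factor is at least $e^{-7\delta}\ge1-\varepsilon$.

**Welfare in (b).** We have $\prod_i(ny_{\tau,i})=1$ at all times, and therefore $\prod_i(n\hat y_i)=1$. The inequality of arithmetic and geometric means gives $\langle\hat y,v\rangle\ge W_0(v)$ for all $v\ge0$. Also $\langle y_\tau,G_\tau\rangle=W_0(G_\tau)$. Lemma 2 and concavity give
$$\mathrm{OPT}_0\le e^{2\delta}\operatorname{avg}\mathbb E\,W_0(G_\tau)\le e^{2\delta}\,\mathbb E\,W_0(\tilde G).$$
After balancing, the factor is at least $e^{-4\delta}\ge1-\varepsilon$.

**Welfare in (c).** Here $C$ does not grow with $A$, so we argue directly from (5). Put $u=\sqrt{V_\tau(I)/Q_\tau(I,a)}$. Then
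$$Ch=\frac1{u^2+\delta/16}\ge3-2u-\delta.$$
For $u<1/2$ this holds because the left side exceeds $3$. For $u\ge1/2$ the left side is at least $u^{-2}-\delta$, and $u^{-2}\ge3-2u$. So (5) implies $\operatorname{avg}u\ge1-\delta$. By the Cauchy–Schwarz inequality,
$$(1-\delta)^2\le\operatorname{avg}V_\tau(I)\cdot\operatorname{avg}\frac1{Q_\tau(I,a)}.$$

Since $L=1$, $Q_\tau(I,a)$ is a fixed nonnegative combination of the numbers $1/G_{\tau,i}(\omega)$. Its reciprocal is a multiple of a weighted harmonic mean, and hence is concave in $G_\tau$. Let $\tilde Q$ be the value at prices $1/(n\tilde G_i)$. Concavity gives $\operatorname{avg}(1/Q_\tau)\le1/\tilde Q$, and therefore
$$\tilde Q(I,a)\le(1-\delta)^{-2}\operatorname{avg}V_\tau(I).$$
By (3), $\sum_IP(I)V_\tau(I)=1$. Thus for every plan $\pi$,
$$\mathbb E\Big[\frac1n\sum_i\frac{G_i^\pi}{\tilde G_i}\Big]=\sum_{I,a}P(I)\,\pi(a\mid I)\,\tilde Q(I,a)\le(1-\delta)^{-2}.$$
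The claim follows from $(1+2\delta)(1-\delta)^{-2}\le1+\varepsilon$. The statement about logarithms follows by Jensen's inequality.

### 5.3 Exact Simulation

Estimating the quantities in (4) by averaging would need many recursive calls at every level of the recursion. We use single unbiased observations instead. The basic tool converts observations of logarithmic derivatives into exact samples.

**Lemma 3.** *Let $w_\sigma(z)>0$ be weights on a finite set, continuous and piecewise smooth in $\sigma\in[0,\tau]$. Suppose that:*

- *we can sample proportionally to $w_0$ at expected cost at most $N$;*
- *given $z$ and $\sigma$, we can generate $X\in[-\Lambda,\Lambda]$ with mean $\frac d{d\sigma}\ln w_\sigma(z)$, at expected cost at most $c(\sigma)$.*

*Then we can sample proportionally to $w_\tau$ at expected cost at most*
$$Ne^{2\Lambda\tau}+\int_0^\tau2\Lambda\,e^{2\Lambda(\tau-\sigma)}c(\sigma)\,d\sigma.$$

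*Proof.* A trial draws $z$ proportionally to $w_0$. It then visits, in increasing order, the points of a Poisson process of rate $2\Lambda$ on $[0,\tau]$. At each point it generates $X$ and abandons the trial with probability $(\Lambda-X)/(2\Lambda)$. We repeat until a trial survives and return its $z$. The constant overhead per point is counted in $c$.

Given $z$, the trial is abandoned at rate $\Lambda-\frac d{d\sigma}\ln w_\sigma(z)\in[0,2\Lambda]$. It therefore survives with probability $e^{-\Lambda\tau}w_\tau(z)/w_0(z)$, so the output has the required law.

Let $q(\sigma)$ be the probability that a trial is alive at time $\sigma$. One trial has expected cost at most $N+\int_0^\tau2\Lambda q(\sigma)c(\sigma)\,d\sigma$. By Wald's identity, the total is at most this quantity divided by $q(\tau)$. The bound on the rate gives $q(\sigma)/q(\tau)\le e^{2\Lambda(\tau-\sigma)}$, and $q(0)=1$. ∎

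The factor $e^{2\Lambda(\tau-\sigma)}$ is what makes the recursion affordable. A sample at time $\tau$ needs few calls at nearby times, and many calls only at much earlier times, where they are cheap.

We now define five mutually recursive *samplers*. All calls use fresh randomness. When we apply Lemma 3 with target time $\tau$, every factor $\pi_\sigma$ in the weights is taken to be uniform for $\sigma$ before the phase containing $\tau$. The weights are then continuous in $\sigma$.

**Actions.** $\mathsf{Action}(I,\tau)$ applies Lemma 3 to the weights $\pi_\sigma(a\mid I)$. Below we define $\mathsf{Score}(I,a,\sigma)$, a random bit with mean $h_\sigma(I,a)$. By (4),
$$\mathsf{Score}(I,a,\sigma)-\mathsf{Score}\big(I,\mathsf{Action}(I,\sigma),\sigma\big)\tag{8}$$
lies in $[-1,1]$ and has mean $\frac d{d\sigma}\ln\pi_\sigma(a\mid I)$.

To observe the logarithmic derivative of a product of $m\le L$ plan probabilities, choose one factor uniformly and multiply (8) by $m$. Return $0$ if $m=0$. We call this the *product estimate*. It lies in $[-L,L]$ and uses at most three sampler calls.

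**Scores.** Let $I$ lie in round $b$. $\mathsf{Score}(I,a,\tau)$ applies Lemma 3 to tuples $(e,\omega,i,\mathbf a)$, where $e\in\{0,1\}$ and $\omega,\mathbf a$ extend $I$. It returns $e$. The weight of a tuple is
$$P(\omega\mid I)\;y_{\sigma,i}(\omega)\;R_{b,i}(\omega,\mathbf a)$$
times one further factor:

- If $e=1$, then $\mathbf a$ must play $a$ at $I$. The factor is the probability under $\pi_\sigma$ of the later actions of $\mathbf a$.
- If $e=0$, the factor is $C$ times the probability under $\pi_\sigma$ of the current and later actions of $\mathbf a$.

The two classes have total weights $Q_\sigma(I,a)$ and $CV_\sigma(I)$, so the output has mean $h_\tau(I,a)$. To observe the logarithmic derivative of a weight, add a product estimate to the *price estimate* defined below.

We also need to sample at time $0$. There the plan is uniform and $y_0(\omega)$ can be computed from $U(\omega)$. By (2), the total weight of the tuples containing $\omega$, divided by $P(\omega\mid I)$, lies between $1/(\rho B)$ and $\rho$ times $(1+C)\langle y_0,U\rangle$. The inner product equals $W_p(U)$ in (a) and (b), and equals $1$ in (c). Rejection sampling therefore produces $\omega$ with $O(\kappa\rho^2B)$ simulator calls in expectation, with no factor $\kappa$ in (c). The other coordinates are sampled by enumeration.

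**Prices in (b) and (c).** $\mathsf{Source}(\omega,i,\tau)$ applies Lemma 3, with the product estimate, to pairs $(b,\mathbf a)$ with weights $\pi_{\sigma,b}(\mathbf a\mid\omega)R_{b,i}(\omega,\mathbf a)$. These weights sum to $G_{\sigma,i}(\omega)$.

The logarithmic derivative of a sum is the weighted average of the logarithmic derivatives of its terms. So a call to $\mathsf{Source}(\omega,i,\sigma)$, followed by a product estimate for the pair returned, gives $X_i\in[-L,L]$ with mean $\frac d{d\sigma}\ln G_{\sigma,i}(\omega)$. The price estimate in (c) is $-X_i$. In (b) it is $X_j-X_i$, for a uniformly random user $j$.

**Prices in (a).** We construct a bit $Y_i(\sigma)$ with mean
$$\frac{r_{\sigma,i}}\beta=\frac{G_{\sigma,i}}{\rho U_i}\cdot\frac{S_{0,i}}{S_{\sigma,i}}.$$
It is the product of two independent bits, one for each factor.

- For the first, choose a round $b$ with probability $\bar R_{b,i}/U_i$. Draw $\mathbf a$ from $\pi_{\sigma,b}(\cdot\mid\omega)$ by $L$ calls to $\mathsf{Action}$. Output $1$ with probability $R_{b,i}(\omega,\mathbf a)/(\rho\bar R_{b,i})$, which is at most $1$ by (2).
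- The second is $\mathsf{Survive}(\omega,i,\sigma)$. It generates $Y_i(\sigma')$ at each point $\sigma'$ of a Poisson process of rate $\beta$ on $[0,\sigma]$, and outputs $1$ if all these bits are $0$. This has probability $\exp(-\int_0^\sigma r_{\sigma',i}\,d\sigma')=S_{0,i}/S_{\sigma,i}$.

$\mathsf{User}(\omega,\tau)$ applies Lemma 3 to the weights $S_{\sigma,j}^p$, with the estimate $p\beta Y_j(\sigma)\in[-1,1]$. Its output has law $s_\tau$. By (7), a valid price estimate is
$$(1-p)\beta\,\big(Y_j(\sigma)-Y_i(\sigma)\big)\in[-1,1],\qquad j=\mathsf{User}(\omega,\sigma).$$

**Lemma 4.** *Each sampler called at time $\tau$ terminates almost surely and has the stated law. Its expected cost is at most $4Ne^{138L^2\tau}$, where $N=\mathrm{poly}(n,T,\kappa,A^L/\varepsilon)$. In setting (c), $N$ does not depend on $\kappa$.*

*Proof.* Let $N$ bound the expected cost of each sample at time $0$ and the nonrecursive work in each estimate. Every estimate at time $\sigma$ lies in $[-3L,3L]$ and directly makes at most $11L$ sampler calls, all at time $\sigma$. Set $\Gamma=6L+132L^2\le138L^2$.

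Suppose that the recursive calls have the correct laws and expected cost at most $4Ne^{\Gamma\sigma}$. Lemma 3 with $\Lambda=3L$ shows that the calling sampler has the correct law. Its expected cost is at most
$$Ne^{6L\tau}+\int_0^\tau6L\,e^{6L(\tau-\sigma)}\big(N+44LNe^{\Gamma\sigma}\big)\,d\sigma\ \le\ 2Ne^{6L\tau}+\frac{264L^2}{\Gamma-6L}Ne^{\Gamma\tau}\ \le\ 4Ne^{\Gamma\tau}.$$
The same bound holds for $\mathsf{Survive}$, because $\beta\le1$.

To remove the supposition, let an ideal oracle answer all calls nested at depth $d$, correctly and at no cost. Induction on the depth shows that this truncated procedure is correct and obeys the cost bound. Reaching the oracle costs at least $d$, so it happens with probability at most $4Ne^{\Gamma\tau}/d$. The true and truncated procedures agree unless it happens. Letting $d\to\infty$ proves termination and correctness, and Fatou's lemma gives the cost bound. ∎

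*Proof of Theorem 2.* The welfare guarantees were proved in Section 5.2. An episode makes at most $T$ top-level calls to $\mathsf{Action}$, each of expected cost at most $4N\exp(138L^2KH)$. It remains to bound the exponent.

- In (a), $L^2KH\le(1+|p|)\,\mathrm{poly}(A^L/\varepsilon)$, and after truncation $|p|\le\ln n/\delta$.
- In (b), $L^2KH=O(L^4\varepsilon^{-2}\ln^2A)$.
- In (c), $L^2KH=16\ln A/\delta^2$.

In each case the exponential absorbs the factor $\mathrm{poly}(A^L/\varepsilon)$ in $N$. ∎

### 5.4 Indivisible Actions

Algorithm 1 already plays one action per step. It remains to compare the realized return $G$ with its conditional mean.

**Lemma 5.** *Let $Y\ge0$ be a random vector with $\operatorname{Var}Y_i\le v\,\mathbb EY_i$ for all $i$. For $p\in[-1,1]$,*
$$\mathbb E\,W_p(Y+\lambda\mathbf 1)\ge\frac{W_p(\mathbb EY+\lambda\mathbf 1)}{1+v/\lambda}.$$

*Proof.* Put $Z_i=Y_i+\lambda$ and $m_i=\mathbb EZ_i$. Then
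$$\mathbb E\frac{m_i}{Z_i}=1+\mathbb E\frac{(Z_i-m_i)^2}{m_iZ_i}\le1+\frac v\lambda.\tag{9}$$
The ratio $W_p(Z)/W_p(m)$ is the $p$-mean of the numbers $Z_i/m_i$, with normalized weights $s_i\propto m_i^p$. Since $p\ge-1$, it is at least their weighted harmonic mean $(\sum_is_im_i/Z_i)^{-1}$. Jensen's inequality and (9) finish the proof. ∎

**Theorem 3.** *Run Welfare Flow on the indivisible problem, with $\lambda\mathbf 1/B$ added to each round. The time bounds of Theorem 2 hold with $\kappa=1+T/\lambda$, and the following guarantees hold.*

1. *For $p\in[-1,1]$, $\ \mathbb E\,W_p(G+\lambda\mathbf 1)\ge\dfrac{1-\varepsilon}{1+L/\lambda}\,\mathrm{OPT}_{p,\lambda}$.*
2. *For every $p\in[-\infty,1]$, if $\lambda\ge L\varepsilon^{-2}\ln(n/\varepsilon)$, then $\mathbb E\,W_p(G+\lambda\mathbf 1)\ge(1-3\varepsilon)\,\mathrm{OPT}_{p,\lambda}$.*
3. *In setting (c), $\mathbb E\ln W_0(G+\lambda\mathbf 1)$ is within $\varepsilon+\ln(1+1/\lambda)$ of its maximum over all policies.*

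*Proof.* Given $\omega$, the unshifted return $G_i$ is a sum of independent variables in $[0,L]$. Let $\mu_i$ be its mean. Its variance is at most $L\mu_i$. Claim 1 follows from Lemma 5 and Theorem 2. Claim 3 follows from (9), Jensen's inequality and Theorem 2(c).

For claim 2, the Chernoff bound gives, when $\mu_i>0$,
$$\Pr\big[G_i+\lambda<(1-\varepsilon)(\mu_i+\lambda)\mid\omega\big]\le\exp\Big(-\frac{\varepsilon^2(\mu_i+\lambda)^2}{2L\mu_i}\Big)\le e^{-2\varepsilon^2\lambda/L}\le\frac\varepsilon n.$$
When $\mu_i=0$ the probability is zero. By a union bound, passing from the mean to the realized return retains at least a $(1-\varepsilon)^2$ fraction of the welfare. Theorem 2 contributes one more factor $1-\varepsilon$. ∎

For fixed $A$, $L$ and $\lambda\ge L$, take $\varepsilon=L/(2\lambda)$ in claim 1. Together with Theorem 1, this shows that the best polynomial-time ratio for expected smoothed Nash welfare is $1+\Theta(L/\lambda)$, unless $\mathrm{NP}=\mathrm{RP}$. The lower bound uses a deterministic environment, so arbitrary exogenous uncertainty changes only the constant.

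## 6 Taxi Environments

In the taxi task of [9] the vehicle is never reset. We show that resets are unnecessary when the agent can undo its own moves.

A *navigation MOMDP* has a set of $D\ge2$ controlled states and known dynamics $z_{t+1}=f(z_t,a_t)$. Every controlled state can be reached from every other, and some action waits in place. Hence any state can be reached from any other in exactly $D$ steps. The reward at step $t$ is an arbitrary function of $(x_1,\dots,x_t,z_t,a_t)$ with values in $[0,1]^n$.

**Theorem 4.** *There is a constant $c_1$ such that the following holds in every navigation MOMDP. If $\lambda\ge c_1D^2/\varepsilon^2$, then a policy with $\mathbb E\,W_0(G+\lambda\mathbf 1)\ge(1-\varepsilon)\mathrm{OPT}_{0,\lambda}$ can be executed in expected time*
$$\exp\big(\mathrm{poly}(D,\ln A,1/\varepsilon)\big)\cdot\mathrm{poly}(n,T).$$

*Proof.* We impose rounds at random times and show that little is lost.

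*The rounds.* Let $\eta=\varepsilon/3$ and $\ell=\lceil2D^2/\eta\rceil$. Window $j\ge0$ is $\{j\ell+1,\dots,(j+1)\ell\}$. Set $t_0=1$. For $1\le j\le\lceil T/\ell\rceil$, draw a cut $t_j$ independently and uniformly from window $j$. Append the cuts to $x_1$, and let all rewards after time $T$ be zero.

Round $j$ runs from $t_j$ to $t_{j+1}-1$ and is padded with dummy decisions to length $L=2\ell$. In its last $D$ real steps, the chosen actions are overridden and the agent returns to $z_1$. If the round has at most $D$ real steps, the agent waits at $z_1$ throughout. Every round then starts at $z_1$. This is an MOMDP with rounds, and each of its policies can be executed in the original environment.

*A good policy with rounds.* Fix an optimal deterministic policy of the original problem, and condition on $(x_1,\dots,x_T)$. Its states $z_t^*$ and its return $G^*$ are then fixed, and $z_t^*$ is known at time $t$.

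Consider a policy that copies this one in round $0$. In each later round it picks a uniformly random state and travels there in $D$ steps, repeating until it finds itself at $z_t^*$. Each attempt succeeds with probability $1/D$. After a success it copies the optimal policy. In every round, copying stops when the override begins. Let $Y$ be the reward collected while copying.

Step $t$ is missed only in two cases. Either one of $t+1,\dots,t+D$ is a cut, or some $t-s$ is a cut whose first $\lfloor s/D\rfloor$ attempts fail. The probability of a miss is therefore at most
$$\frac D\ell+\frac1\ell\sum_{s\ge0}\Big(1-\frac1D\Big)^{\lfloor s/D\rfloor}=\frac{D+D^2}{\ell}\le\eta.$$
Thus $\mathbb EY\ge(1-\eta)G^*$.

Group each cut $t_j$ with the random states picked in round $j$. These groups are independent. Resampling group $j$ affects only windows $j-1$, $j$ and $j+1$. It therefore changes $Y_i$ by at most the reward $u_j$ that the optimal policy gives user $i$ in those windows. We have $u_j\le3\ell$ and $\sum_ju_j\le3G_i^*$. The Efron–Stein inequality gives
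$$\operatorname{Var}Y_i\le\tfrac12\sum_ju_j^2\le\tfrac92\,\ell\,G_i^*\le9\ell\,\mathbb EY_i.$$
By Lemma 5, the optimum with rounds is at least $(1-\eta)/(1+9\ell/\lambda)$ times $\mathrm{OPT}_{0,\lambda}$.

*The algorithm.* Apply Theorem 3 in setting (b) with accuracy $\eta$. This contributes a further factor $(1-\eta)/(1+2\ell/\lambda)$. When $\lambda\ge11\ell/\eta$, the product of the two factors is at least $1-3\eta=1-\varepsilon$. ∎

## 7 Future Work

When the number of actions grows with $n$, our running time is polynomial for proportional fairness with $L=1$, but only quasi-polynomial for expected Nash welfare. For egalitarian welfare it is exponential in the number of actions. We do not know whether these differences are real. It is also open whether a polynomial-time scheme exists for every concave welfare function, with generalized Gini welfare as a natural first case.

The dependence of our bounds on $\varepsilon$ and $L$ is severe, so they settle a question of complexity and do not yet give a practical method. The flow (4) itself needs only one price per user and one score per action. Learning these quantities with function approximation, from data and without a conditional simulator, is a natural next step.

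## References

[1] M. Agarwal, V. Aggarwal, T. Lan. Multi-objective reinforcement learning with non-linear scalarization. AAMAS 2022.

[2] A. Beskos, G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability* 15, 2005.

[3] B. Birnbaum, N. R. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC 2011.

[4] S. Cetin, Y. Chen, D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[5] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. SODA 2011.

[6] T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory* 30, 1984.

[7] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.

[8] P. Dütting, M. Feldman, M. Molina. Fair prophets. arXiv:2609.21826.

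[9] Z. Fan, N. Peng, M. Tian, B. Fain. Welfare and fairness in multi-objective reinforcement learning. AAMAS 2023. arXiv:2212.01382.

[10] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38, 2004.

[11] D. Halpern, A. Manohara, A. Psomas. Prophet inequalities beyond utilitarian social welfare. arXiv:2609.25424.

[12] M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA 2020.

[13] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[14] N. Peng, M. Tian, B. Fain. Multi-objective reinforcement learning with nonlinear preferences: provable approximation for maximizing expected scalarized return. AAMAS 2025. arXiv:2311.02544.

[15] L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

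[16] U. Siddique, P. Weng, M. Zimmer. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. ICML 2020.

[17] S. R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. ICML 2023.

[18] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. STOC 2008.

[19] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[20] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.
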